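# Sharp Information Budgets for Group-Level Residual Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse target can borrow from a dense auxiliary task through one shared coefficient or through one coefficient for each of $G$ user groups. The GSRT paper (Anonymous, 2026) places the point where groups begin to pay between $1/4$ and $G-1$ on the scale of an information budget $h^2\mathcal I$, and proves the lower end for two groups. We determine both ends for many groups. In a balanced design with bounded logit shifts and budget below $(2-\epsilon)\log G$, every procedure recovers a vanishing share of the group advantage. This holds for every pattern of coefficients, even one known up to relabelling, and needs no minimum number of positives per group. In the limit of weak heterogeneity, half of the advantage becomes recoverable for some pattern at $2\log(G/2)+o(1)$, and for all patterns at once at $G-\frac43+O(1/G)$. The same thresholds govern the exact Brier risk, the log loss and recall inside an exposure quota. A finite-sample worst-case bound covers unequal groups.

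## 1 Introduction

Predictors of rare creator actions often add a multiple of a consumption score to a frozen base logit. Letting the multiple depend on a user group can improve the predictor, but each extra coefficient must be learned from very few positives. The GSRT paper measures the available evidence by $h^2\mathcal I$, where $h^2$ is the spread of the true coefficients and $\mathcal I$ is the Fisher information of the labels. Its Theorem 3.4 shows that with two groups no procedure recovers more than a share $h\sqrt{\mathcal I_h}$ of the group advantage, where $\mathcal I_h$ is a slightly inflated information. So at most half is recoverable at budget $1/4$, while its risk approximation favours separate coefficients above $G-1$.

That paper leaves open the constant for $G$ groups and the constant for a ranking criterion. The first question has two answers. With two groups there is one pattern of heterogeneity, $(h,-h)$, and the two hypotheses are its relabellings. With more groups, one can ask when *some* pattern becomes exploitable or when *all* patterns do. Our contributions are:

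- **A lower bound for every pattern.** We raise $1/4$ to $2\log(G/2)$, uniformly over patterns, and show that a single outlying group attains this value. The proof works directly with Bernoulli labels at any prevalence (Section 3.2).
- **A lower bound for every design.** For unequal groups and finite samples, we bound the worst-case share by comparing the advantage with the cost of all but two coefficients. We also strictly improve the original two-group bound (Section 3.3).
- **Exact thresholds, including for ranking.** The band $[1/4,\,G-1]$ becomes $[2\log(G/2)+o(1),\,G-\frac43+O(1/G)]$. Both ends are sharp for the Brier risk, the log loss and quota recall (Section 3.4).

## 2 Related Work

**Pooling and shrinkage.** Chen et al. (2021) locate the transition between pooled and local training up to constant factors. For Gaussian means, the worst-case share $B/(B+G)$ at budget $B$ is classical to first order (Pinsker, 1980; Beran, 1996). Marchand (1993) and Dicker (2016) compare linear and optimal estimators on spheres, and Allard (2025) bounds the error in Pinsker's theorem. The leading term $G$ of our upper threshold belongs to this literature. We add the constant $4/3$, a finite-sample bound for logistic labels, and the ranking criterion.

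**Sparse signals and permutation mixtures.** The level $2\log G$ for one Gaussian spike is classical (Donoho & Johnstone, 1994), and Niles-Weed & Zadik (2020) prove all-or-nothing transitions for nearly orthogonal priors. The factor $1/2$ inside our logarithm arises as it does in the critical random energy model (Bovier et al., 2002). Greenshtein & Ritov (2009) and Han & Niles-Weed (2024) compare permutation mixtures with product models, the latter through permanents, a device we also use. We know of no earlier result giving the sharp threshold uniformly over all patterns.

**Information inequalities.** Theorem 3.2 uses a weighted van Trees argument (Gill & Levit, 1995; Young, 2026). The weight is a Stein kernel (see Courtade et al., 2019), which we construct for a spherical version of the stick-breaking laws of Connor & Mosimann (1969).

## 3 Theory

### 3.1 Problem

Row $t$ has a group $g_t\in\{1,\dots,G\}$, a residual $r_t$, and a logit $z_t=b_t+\bar\lambda r_t$ under the global coefficient $\bar\lambda$. Rows are independent. The covariates $x_t=(z_t,r_t)$ are observed and have known laws, with point masses giving a fixed design. The labels are
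$$y_t\sim\mathrm{Bern}\big(\sigma(z_t+\theta_{g_t}r_t)\big),$$
where $\sigma$ is the logistic function and $\theta_g$ is the deviation of group $g$'s coefficient from $\bar\lambda$. Put $\mathcal I_g=\sum_{t\in g}\mathbb E[\sigma'(z_t)r_t^2]>0$ and $\mathcal I=\sum_g\mathcal I_g$.

GSRT's detection surrogate is $Q(a,\theta)=\sum_gw_g(a_g-\theta_g)^2$, with fixed weights $w_g>0$. As in that paper, a controller that varies within groups is no better than its weighted group means. The *recoverable share* on a set $\Theta$ of nonzero vectors is
$$s(\Theta)=1-\inf_{\hat a}\sup_{\theta\in\Theta}\frac{\mathbb E_\theta Q(\hat a,\theta)}{Q(0,\theta)}.\tag{1}$$
GSRT's Theorem 3.4 reads $s(\{\pm(h,-h)\})\le h\sqrt{\mathcal I_h}$, where $\mathcal I_h=\sum_t\mathbb E[\sigma'(z_t)r_t^2e^{h|r_t|}]$.

A *pattern* is a nonzero $\theta$ with $\sum_gw_g\theta_g=0$. A design is *balanced* if all groups have the same weight and the same list of covariate laws. In that case let $[\theta]$ be the set of relabellings of $\theta$, let $h^2=|\theta|^2/G$, and define the budget
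$$B(\theta)=2\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0).$$
If all $|\theta_gr_t|\le\eta$, then $e^{-\eta}h^2\mathcal I\le B(\theta)\le e^{\eta}h^2\mathcal I$ (Appendix B.1). The *outlier patterns* are the nonzero multiples of $(G-1,-1,\dots,-1)$.

### 3.2 A Lower Bound for Every Pattern

**Theorem 3.1 (Detection threshold).** *Fix $\epsilon\in(0,1)$ and $\eta_0>0$. There are $c>0$ and $G_0$, depending only on $\epsilon$ and $\eta_0$, such that the following holds for all $G\ge G_0$, all balanced designs, and all patterns with $|\theta_gr_t|\le\eta\le\eta_0$.*

*(a) If $B(\theta)\le(2-\epsilon)\log G$, then $s([\theta])\le G^{-c}$.*

*(b) If $B(\theta)\le2\log(G/2)-21\eta-\epsilon$, then $s([\theta])\le\frac12-c/\sqrt{\log G}$.*

*(c) Let $\theta$ be an outlier pattern. If $B(\theta)\ge2\log(G/2)+21\eta+\epsilon$, then $s([\theta])\ge\frac12+c/\sqrt{\log G}$. If $B(\theta)\ge(2+\epsilon)\log G$, then $s([\theta])\ge1-G^{-c}$.*

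*The same statements hold for the exact Brier risk of unrestricted predictors, when the groups share a test covariate law and the share is measured from the best predictor that ignores the group.*

The procedure may know the base, the residual, $\bar\lambda$ and the list of true coefficients. It lacks only their assignment to groups, as in the two-group theorem. The proof shows that at these budgets all but a bounded number of coefficients are jointly invisible, and that each remaining one is as hard to locate as a lone outlier (Appendices B.1 and B.2).

### 3.3 A Lower Bound for Every Design

Let $\Theta_A$ be the set of patterns with advantage $Q(0,\theta)=A$. The cost of coefficient $g$ is $C_g=w_g/\mathcal I_g$. With near-constant event probability, this is GSRT's cost $\bar p(1-\bar p)/n$. Write $C=\sum_gC_g$, and let $C^-$ be the same sum without its two largest terms.

**Theorem 3.2 (Worst-case share).** *Let $G\ge3$ and $|r_t|\le R$. For every design and every $A>0$,*
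$$s(\Theta_A)\le\frac{A}{A+e^{-3\varsigma^2}C^-},\qquad \varsigma^2=\frac{A}{C^-}\cdot\frac{R^2}{\min_g\mathcal I_g}.\tag{2}$$
*Conversely, $s(\Theta)\ge e^{-4\eta}A/(A+C)$ for every $\Theta\subseteq\Theta_A$ on which $|\theta_{g_t}r_t|\le\eta$.*

For fixed weights and bounded $A/C^-$, both exponential factors tend to one as all $\mathcal I_g$ grow. Half recovery then requires $A\ge C^-$ and is possible once $A\ge C$. In a balanced design, Eq. (2) becomes
$$s(\Theta_A)\le\frac{h^2\mathcal I}{h^2\mathcal I+(G-2)\,e^{-3h^2R^2G/(G-2)}}.\tag{3}$$
The exponent does not grow with $G$, and the bound is valid even with one row per group (Appendix B.3).

The standard Hellinger argument covers two groups (Appendix B.4).

**Proposition 3.3 (Paired groups).** *For every two-group design, $s(\{\pm(h,-h)\})\le1-e^{-h^2\mathcal I_h}$. For a balanced design with $G$ even, $s([(h,-h,\dots,h,-h)])\le1-e^{-2h^2\mathcal I_h/G}$.*

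Since $1-e^{-x}<\sqrt x$ for $x>0$, the first bound improves GSRT's in every design and raises $1/4$ to $\log2$. The second shows that some known patterns need a budget of order $G$. With Theorem 3.1(c), it follows that the budget alone does not determine the share.

### 3.4 The Ends of the Band under Scoring and Ranking Losses

Let a test row have a uniform group and, independently, covariates $(z,r)$ with $r$ bounded and nonconstant. A controller $a$, taken from a fixed compact neighbourhood $\mathcal A$ of $0\in\mathbb R^G$, serves the score $z+a_gr$. We consider its excess Brier risk, its excess log loss, and its loss of recall when the top fraction $q\in(0,1)$ of all test rows is retrieved. For recall, assume that $z$ has a conditional density $f(z\mid r)$ that is positive, uniformly bounded and continuous in $z$. Each regret defines a share by replacing $Q$ in Eq. (1).

Let $\mathbb S_B=\{\mu\in\mathbb R^G:\sum_g\mu_g=0,\ |\mu|^2=B\}$. For $\mathcal M\subseteq\mathbb S_B$, let $s_G(\mathcal M)$ be the share under squared error given one observation $X\sim N(\mu,I_G)$.

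**Proposition 3.4 (Common limit).** *Fix $G$, and let $\mathcal M$ be $\mathbb S_B$ or the relabellings of one of its points. Take balanced designs with $|r_t|\le R$ and $\mathcal I\to\infty$, and put $\Theta=\sqrt{G/\mathcal I}\,\mathcal M$, so that $h^2\mathcal I=B$. Under $Q$ and under each of the three regrets, the share on $\Theta$ converges to $s_G(\mathcal M)$.*

All four losses therefore have the same two thresholds,
$$B_-(G)=\inf\{B:\ s_G([\mu])\ge\tfrac12\text{ for some }\mu\in\mathbb S_B\},\qquad B_+(G)=\inf\{B:\ s_G(\mathbb S_B)\ge\tfrac12\}.$$

**Theorem 3.5 (Ends of the band).** *As $G\to\infty$,*
$$B_-(G)=2\log(G/2)+o(1),\qquad B_+(G)=G-\tfrac43+O(1/G).$$
*For every $G\ge3$, $G-2\le B_+(G)\le G-1$.*

Below $B_-$, no pattern yields half of its advantage. Above $B_+$, one procedure recovers half for every pattern of that budget. Proofs are in Appendices B.5 and B.6.

## 4 Conclusion

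Group resolution has two sharp budgets, $2\log(G/2)$ for the most favourable pattern and $G-\frac43$ for a guarantee over all patterns. Ranking inside a quota has the same two. The results have three limits. Theorem 3.1 needs a balanced design, and its $G_0$ is not explicit. The log-loss and ranking statements are limits under weak heterogeneity. The attaining procedures know the budget or the pattern, so we make no claim that GSRT's cross-fitted selector reaches these thresholds.

## A Notation

We write $\ell=\log G$, $\Phi$ for the standard normal distribution function, and $e_j$ for basis vectors. For a permutation $\pi$, $f^\pi_g=f_{\pi(g)}$. In Appendices B.1 and B.2, implicit constants and the $o(1)$ terms as $G\to\infty$ depend only on $\epsilon$, $\eta_0$ and any fixed constant $\kappa$. The value of $c>0$ may change between lines.

## B Proofs and Derivations

### B.1 Locating One Outlier

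For a function $u$ of the covariates with $|u|\le\eta$, let $P_u$ be the law of one group's data under the logits $z+u$. Put $\|u\|^2=\sum_t\mathbb E[\sigma'(z_t)u(x_t)^2]$, summed over one group.

For two such functions, $\Lambda=\log(dP_u/dP_{u'})$ is a sum of independent terms bounded by $2\eta$. Under $P_u$ and given the covariates, each term has variance $\sigma'(z+u)(u-u')^2$. By Taylor's theorem its mean is $\frac12\sigma'(\tilde z)(u-u')^2$ with $|\tilde z-z|\le\eta$. Since $|(\log\sigma')'|\le1$, this proves the comparison of $B(\theta)$ with $h^2\mathcal I$. It also shows that the mean $D$ and variance $v^2$ of $\Lambda$ under $P_u$ satisfy
$$D\asymp v^2\asymp\|u-u'\|^2.\tag{4}$$
Moreover,
$$D-\mathrm{KL}(P_u\|P_0)=\mathrm{KL}(P_0\|P_{u'})-\sum_t\mathbb E\big[(\sigma(z_t+u)-\sigma(z_t))u'\big]=O\big(\|u'\|^2+\|u\|\|u'\|\big).\tag{5}$$

Take $N=G-O(1)$ groups, $N\le G$. One, at a uniform position, has law $P_u$, and the others have law $P_{u'}$. Let $\omega$ be the expected squared norm of the vector of posterior probabilities of that position.

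**Lemma B.1.** *Fix $\kappa\in(0,1)$ and put $\Delta=D-\log(G/2)$.*

*(i) If $D\le(1-\kappa)\ell$, then $\omega=O(G^{-c})$. If $D\ge(1+\kappa)\ell$, then $1-\omega=O(G^{-c})$.*

*(ii) If $\ell/2\le D\le\ell$, then $\omega\le\Phi(\Delta/v)+(4\eta+o(1))/v$.*

*(iii) If $\ell-1\le D\le2\ell$, then $\omega\ge\Phi(\Delta/v)-(4\eta+o(1))/v$.*

*Proof.* The number $\omega$ is also the expected posterior probability of the true position. Hence
$$\omega=\mathbb E\frac{e^\Lambda}{e^\Lambda+Z},\qquad Z=\sum_{i=1}^{N-1}e^{\Lambda_i},$$
with $\Lambda$ drawn under $P_u$ and the $\Lambda_i$ independently under $P_{u'}$. The ratio is decreasing and convex in $Z$. Let $Z_T$ keep only the terms with $\Lambda_i\le T$. A change of measure and Markov's inequality give
$$\mathbb EZ_T=(N-1)P_u(\Lambda\le T),\qquad\mathrm{Var}\,Z_T\le Ge^T,\qquad\mathbb P(Z\ne Z_T)\le Ge^{-T}.$$

For the first claim of (i), take $T=(1-\kappa/2)\ell$. Bernstein's inequality and Eq. (4) give $P_u(\Lambda>T)\le G^{-c}$. Chebyshev's inequality then gives $\mathbb P(Z<G/2)=O(e^T/G)$. Outside these two events the ratio is at most $2e^T/G$. For the second claim, Jensen's inequality gives $\omega\ge\mathbb E\sigma(\Lambda-\ell)$, and Bernstein's gives $P_u(\Lambda<(1+\kappa/2)\ell)\le G^{-c}$.

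In (ii) and (iii), $v\asymp\sqrt\ell$. The Berry–Esseen inequality for independent summands holds with a constant below one (Shevtsova, 2010). The centred terms are bounded by $4\eta$, so the distribution function of $(\Lambda-D)/v$ is within $4\eta/v$ of $\Phi$. Write $\mathbb E\sigma(\Lambda-x)=\mathbb P(\Lambda>x+\xi)$ with $\xi$ an independent standard logistic variable. Since $\xi$ has mean zero and finite variance, uniformly in $x$,
$$\big|\mathbb E\sigma(\Lambda-x)-\Phi((D-x)/v)\big|\le4\eta/v+O(1/\ell).\tag{6}$$

For (ii), take $T=\ell-2\log\ell$, so that $P_u(\Lambda\le T)\ge\frac12-o(1)$. Outside an event of probability at most $1/\ell$, we have $Z\ge\mathbb EZ_T-G/\sqrt\ell\ge(1-o(1))G/2$. Now apply Eq. (6).

For (iii), take $T=\ell+2\log\ell$, so that $\mathbb EZ_T\le(1+o(1))G/2$. Jensen's inequality gives $\omega\ge\mathbb E[e^\Lambda/(e^\Lambda+\mathbb EZ_T)]-\ell^{-2}$, and Eq. (6) applies again. □

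### B.2 Proof of Theorem 3.1 (Detection Threshold)

Draw $\pi$ uniformly and let $Y$ be the data under $\theta^\pi$. For $f\in\mathbb R^G$ define the seminorm
$$\Gamma(f)=\big(\mathbb E\,|\mathbb E[f^\pi\mid Y]|^2\big)^{1/2}\le|f|.$$
Revealing extra information can only increase $\Gamma$. The posterior mean is equivariant, so it has constant risk on $[\theta]$ and is minimax. Thus $s([\theta])=\Gamma(\theta)^2/|\theta|^2$. For (a) and (b) we bound $\Gamma(f)$ for every unit vector $f$ with zero sum.

**Step 1 (large and small coefficients).** Put $u_j=\theta_jr$. In (a) and (b), $B(\theta)\le2\ell$, so $\sum_j\|u_j\|^2=O(\ell)$. Call $j$ *large* if $\|u_j\|^2>\kappa\ell$, for a small constant $\kappa$ chosen below. There are $k=O(1)$ large indices. Let $\mathcal S$ contain the other $M=G-k$, and define $u_*$ by
$$\sigma(z+u_*)=\frac1M\sum_{j\in\mathcal S}\sigma(z+u_j).$$
Then $|u_*|\le\eta$ and $|u_*|=O(M^{-1}\sum_{\mathcal S}|u_j|)$ pointwise, so $\|u_*\|^2=O(\ell/G)$. For $j\in\mathcal S$ put
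$$\delta_j=\frac{\sigma(z+u_j)-\sigma(z+u_*)}{\sqrt{\sigma'(z+u_*)}},\qquad\langle\delta,\delta'\rangle=\sum_t\mathbb E[\delta(x_t)\delta'(x_t)].$$
We have $\sum_{\mathcal S}\delta_j=0$ and $\langle\delta_j,\delta_j\rangle=O(\|u_j-u_*\|^2)$. Hence $\chi:=\sum_{\mathcal S}\langle\delta_j,\delta_j\rangle=O(\ell)$, and we can fix $\kappa$ so that every $\langle\delta_j,\delta_j\rangle\le\ell/16$.

**Step 2 (small coefficients are invisible).** Consider $M$ groups carrying a uniform permutation $\pi$ of $\mathcal S$. Let $L_\pi$ be the likelihood ratio against $P_*=P_{u_*}^{\otimes M}$. Direct calculation gives
$$K_{ij}:=\int\frac{dP_{u_i}\,dP_{u_j}}{dP_{u_*}}=\prod_t\big(1+\mathbb E[\delta_i(x_t)\delta_j(x_t)]\big)\le e^{\langle\delta_i,\delta_j\rangle},$$
where every factor is positive. With $K_\pi=\prod_jK_{j,\pi(j)}$, we have $\mathbb E_*(\mathbb E_\pi L_\pi)^2=\mathbb EK_\pi$.

The permanent inequality of Carlen et al. (2006) states that, for any nonnegative $M\times M$ matrix $F$,
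$$\mathbb E_\pi\prod_iF_{i,\pi(i)}\le\prod_i\Big(\frac1M\sum_jF_{ij}^2\Big)^{1/2}.$$
Apply it to $F_{ij}=K_{ij}^2$. Using $e^x\le1+x+\frac12x^2e^{|x|}$ at $x=4\langle\delta_i,\delta_j\rangle$, and $\sum_j\delta_j=0$, we get
$$\mathbb EK_\pi^2\le\prod_i\Big(1+\frac{8\langle\delta_i,\delta_i\rangle\chi G^{1/4}}M\Big)^{1/2}\le\exp\frac{4\chi^2G^{1/4}}M=1+O(G^{-2/3}).$$
So the permutation mixture has $\chi^2$-divergence $O(G^{-2/3})$ from $P_*$, and total variation distance $O(G^{-1/3})$.

Next let $f'$ be supported on $\mathcal S$, with zero sum and $|f'|\le1$. The overlap $O_\pi=\sum_jf'_jf'_{\pi(j)}$ has $\mathbb EO_\pi^2=|f'|^4/(M-1)$. Reveal the positions of the large indices. The posterior mean has norm at most one, so its squared norm is at most its norm. Therefore
$$\Gamma(f')^2\le\mathbb E_*\big|\mathbb E_\pi[f'^{\pi}L_\pi]\big|\le\big(\mathbb E[O_\pi K_\pi]\big)^{1/2}\le\big(\mathbb EO_\pi^2\;\mathbb EK_\pi^2\big)^{1/4}=O(G^{-1/4}).\tag{7}$$

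**Step 3 (each large coefficient is a lone outlier).** Fix a large $j$ and reveal the positions of the other large indices. By Step 2, the joint law of the position of $j$ and the remaining data is within $O(G^{-1/3})$ of the model of Lemma B.1 with $(u,u',N)=(u_j,u_*,M+1)$. Write $\omega_j$ and $D_j$ for that model's quantities. In either model, one minus the expected squared posterior norm is the Bayes risk of estimating the position's indicator vector. This loss is at most $2$ on the simplex. Together with Eq. (5), this gives
$$\Gamma(e_j)^2\le\omega_j+O(G^{-1/3}),\qquad D_j=\mathrm{KL}(P_{u_j}\|P_0)+o(1).$$

**Step 4 (assembly).** Decompose $f=\sum_{j\notin\mathcal S}f_je_j+f'+\bar f\,\mathbf 1_{\mathcal S}$, where $\bar f$ is the mean of $f$ on $\mathcal S$. Since $f$ has zero sum, the last term has norm at most $\sqrt{k/M}$. By Eq. (7),
$$\Gamma(f)\le\sum_{j\notin\mathcal S}\Gamma(e_j)+O(G^{-1/8}).$$
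If there is no large index, (a) and (b) follow. Otherwise, the divergences $\mathrm{KL}(P_{u_j}\|P_0)$ sum to $B(\theta)/2\le\ell$, so all large indices but one have $D_j\le\ell/2+o(1)$. Lemma B.1(i) makes their contribution $O(G^{-c})$. For the remaining index,
$$\Gamma(f)^2\le\omega_j+O(G^{-c}),\qquad D_j\le B(\theta)/2+o(1).$$

Part (a) now follows from Lemma B.1(i), and so does (b) when $D_j<\ell/2$. In the remaining case of (b), $\Delta\le-(10.5\eta+\epsilon/3)$. Lemma B.1(ii) gives
$$\omega_j\le\frac12-\frac1v\Big(\frac{10.5\eta+\epsilon/3}{\sqrt{2\pi}}-4\eta-o(1)\Big).$$
This proves (b), because $10.5>4\sqrt{2\pi}$ and $v\asymp\sqrt\ell$.

**Step 5 (attainment).** An outlier pattern is exactly the model of Lemma B.1 with $N=G$ and $u'=-u/(G-1)$. Its share is $(\omega-1/G)/(1-1/G)$. Eqs. (4) and (5) give $D=(1+O(1/G))B(\theta)/2$. The first claim of (c) follows from Lemma B.1(iii) when $D\le2\ell$, by the calculation of Step 4, and from Lemma B.1(i) otherwise. The second claim follows from Lemma B.1(i).

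**Step 6 (exact Brier risk).** The excess Brier risk is the average squared $L^2$ error in estimating the functions $p_g=\sigma(z+\theta_gr)$. The best predictor that ignores the group is their mean $\bar p$. Expand $p_g-\bar p$ in an orthonormal basis. Each coordinate is a zero-sum vector $f$, so summing the bounds on $\Gamma(f)^2$ gives (a) and (b). For an outlier pattern each such $f$ is proportional to $\theta$, so the share is unchanged and (c) follows. □

### B.3 Proof of Theorem 3.2 (Worst-Case Share)

Put $\mu_g=\sqrt{w_g}\,\theta_g$. Then $\Theta_A$ is the sphere $|\mu|^2=A$ in a hyperplane of dimension $d=G-1$, and $Q$ is squared distance. Estimators may be projected onto this hyperplane. On it, write $\theta_{g_t}r_t=q_t^\top\mu$ and
$$J(\mu)=\sum_t\mathbb E\big[\sigma'(z_t+q_t^\top\mu)\,q_tq_t^\top\big].$$
The matrix $J=J(0)$ is the compression of $\mathrm{diag}(1/C_g)$ to the hyperplane. Choose an orthonormal basis with $J^{-1}=\mathrm{diag}(\gamma_1,\dots,\gamma_d)$ and $\gamma_1\ge\dots\ge\gamma_d$. Set $S_j=\gamma_2+\dots+\gamma_j$ and $k_j=S_j/\gamma_j$. Then $k_1=0$, $k_2=1$ and $k_j\ge k_{j-1}+1$. Cauchy interlacing gives $S_d\ge C^-$.

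**Step 1 (a prior on the sphere).** Let $U_1=\pm e_1$ with equal probability. For $j\ge2$, draw independent angles $\phi_j$ with density proportional to $\cos^{k_j-1}\phi$ on $(-\pi/2,\pi/2)$, and set
$$U_j=\cos\phi_j\,U_{j-1}+\sin\phi_j\,e_j,\qquad V_j=-\sin\phi_j\,U_{j-1}+\cos\phi_j\,e_j.$$
The vectors $V_2,\dots,V_j,U_j$ form an orthonormal basis of $\mathrm{span}(e_1,\dots,e_j)$. We claim that for smooth $F$,
$$S_j\,\mathbb E[U_jF(U_j)]=\sum_{i=2}^j\gamma_i\,\mathbb E[V_iV_i^\top\nabla F(U_j)].\tag{8}$$
For $j=2$ this is integration by parts for the uniform law on the circle. For $j\ge3$, apply the case $j-1$ conditionally on $\phi_j$. The terms with $i<j$ then sum to $S_{j-1}\mathbb E[U_{j-1}F/\cos\phi_j]$. Since $k_j\ge2$, integration by parts in $\phi_j$ has no boundary term, and it gives
$$\gamma_j\mathbb E[V_jV_j^\top\nabla F]=\mathbb E\big[(\gamma_jU_j+S_{j-1}\tan\phi_j\,V_j)F\big].$$
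The identity $U_{j-1}/\cos\phi_j+\tan\phi_j\,V_j=U_j$ completes the induction.

Our prior is $\mu=\sqrt A\,U_d$. By Eq. (8), $\mathbb E[\mu F(\mu)]=\mathbb E[\tau\nabla F(\mu)]$ with $\tau=(A/S_d)\sum_{j\ge2}\gamma_jV_jV_j^\top$.

**Step 2 (moments).** The covariance of $U_d$ is diagonal by symmetry. For $j\ge2$, using $S_i\le S_{i-1}+\gamma_{i-1}$,
$$\mathbb E(e_j^\top U_d)^2=\frac{\gamma_j}{S_j+\gamma_j}\prod_{i>j}\frac{S_i}{S_i+\gamma_i}\le\frac{\gamma_j}{S_d}.$$
The first coordinate has the same variance as the second, so $\mathrm{Cov}\,\mu\preceq(A/C^-)J^{-1}$. Also $(q_t^\top\mu)^2\le R^2\mu^\top J\mu/\mathcal I_{g_t}$ for all $\mu$, so $q_t^\top J^{-1}q_t\le R^2/\mathcal I_{g_t}$. Given the covariates, therefore, $\mathbb E(q_t^\top\mu)^2\le\varsigma^2$.

Call a symmetric random vector *dominated* if the even moments of each linear functional are at most those of a Gaussian with the same variance. Sums of independent dominated vectors are dominated. Let $\chi_k$ denote an independent chi variable with $k$ degrees of freedom. Polar coordinates give
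$$\chi_{k_j+1}U_j\overset{d}{=}\chi_{k_j}U_{j-1}+Ze_j,$$
with $Z$ an independent standard normal. The ratios $\mathbb E\chi_k^{2n}/k^n=\prod_{i<n}(1+2i/k)$ are at least one and nonincreasing in $k$. Starting from the Gaussian vector $\chi_1U_1$ and using $k_j\ge k_{j-1}+1$, induction shows that $\chi_{k_j+1}U_j$ is dominated. Hence so is $U_j$.

Two consequences follow. First, $(\cosh x-1)^2$ has nonnegative Taylor coefficients. With $y=e^{\varsigma^2/2}$,
$$\mathbb E(\cosh(q_t^\top\mu)-1)^2\le\tfrac12(y^4-4y+3)\le(y^2-1)^2.$$
Second, $\sin\phi_j$, $\cos\phi_j$ and $q_t^\top U_{j-1}$ each have fourth moment at most three times their squared second moment, and $\sin^2\phi_j$ and $\cos^2\phi_j$ are negatively correlated. Expanding the fourth power gives $\mathbb E(q_t^\top V_j)^4\le9\,(\mathbb E(q_t^\top V_j)^2)^2$.

**Step 3 (averaged information).** The function $\log\sigma'$ is concave with slope in $[-1,1]$, so $\sigma'(z+x)+\sigma'(z-x)\le2\sigma'(z)\cosh x$. Negating $U_1$ and all angles negates $\mu$ and fixes every $V_j$. By Cauchy–Schwarz and Step 2, given the covariates,
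$$\mathbb E\big[\sigma'(z_t+q_t^\top\mu)(q_t^\top V_j)^2\big]\le\big(1+3(e^{\varsigma^2}-1)\big)\,\sigma'(z_t)\,\mathbb E(q_t^\top V_j)^2.$$
The leading factor is at most $e^{3\varsigma^2}$. Sum over rows and use $V_j\in\mathrm{span}(e_1,\dots,e_j)$ to obtain $\mathbb E[V_j^\top J(\mu)V_j]\le e^{3\varsigma^2}/\gamma_j$.

**Step 4 (van Trees).** Let $p_\mu(Y)$ be the likelihood and put $W=\mu-\tau\nabla\log p_\mu(Y)$. Step 1 with $F(\mu)=p_\mu(Y)$ gives $\mathbb E[W\mid Y]=0$. The score is centred given $\mu$, so $\mathbb E[(\mu-\hat\mu)^\top W]=A$ for every estimator of finite risk. Also
$$\mathbb E|W|^2=A+\frac{A^2}{S_d^2}\sum_{j\ge2}\gamma_j^2\,\mathbb E[V_j^\top J(\mu)V_j]\le A+\frac{A^2e^{3\varsigma^2}}{C^-}.$$
Cauchy–Schwarz gives $\mathbb E|\hat\mu-\mu|^2\ge A/(1+Ae^{3\varsigma^2}/C^-)$, which is Eq. (2).

**Step 5 (converse).** The statistic $\tilde\theta_g=\mathcal I_g^{-1}\sum_{t\in g}r_t(y_t-\sigma(z_t))$ has mean $m_g\theta_g$ with $m_g\in[e^{-\eta},e^\eta]$, and variance at most $e^\eta/\mathcal I_g$. For $\kappa>0$, the rule $\kappa\tilde\theta$ therefore has risk at most $A-2\kappa e^{-\eta}A+\kappa^2e^{2\eta}(A+C)$. Take $\kappa=e^{-3\eta}A/(A+C)$. □

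### B.4 Proof of Proposition 3.3 (Paired Groups)

Let $p_\pm$ be the two data densities. Under the uniform prior, the Bayes risk divided by $Q(0,\theta)$ is
$$\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_+)-\mathrm{KL}(\mathbb P_0\|\mathbb P_-)}\ge e^{-h^2\mathcal I_h}.$$
The three steps are Cauchy–Schwarz, Jensen's inequality under $\mathbb P_0$, and the Taylor form of the divergence in Appendix B.1. For the second claim, fix a pairing of the groups and give each pair an independent uniform orientation. This prior is supported on the relabellings, and its Bayes risk is a sum of $G/2$ two-group risks, each with information $2\mathcal I_h/G$. □

### B.5 Proof of Proposition 3.4 (Common Limit)

**Step 1 (local form of the regrets).** We check that each regret $\mathcal R$ is continuous and nonnegative, that $\mathcal R(a,0)>0$ for $a\ne0$, and that
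$$\mathcal R(a,\theta)=(a-\theta)^\top H(a-\theta)+o(|a|^2+|\theta|^2)\tag{9}$$
with $H$ positive definite and invariant under relabelling. For $Q$, the Brier risk and the log loss, this follows from Taylor's theorem.

For recall, write $x=re_g$ and define the cutoff $\zeta_a$ by $\mathbb P(z+a^\top x>\zeta_a)=q$. By the implicit function theorem, $\zeta_a$ is continuously differentiable, with gradient $\bar x=\mathbb E[x\mid z=\zeta_0]$ at zero. The sets retrieved by $a$ and $\theta$ have equal mass, so the mass of positives lost is
$$\mathcal R(a,\theta)=\mathbb E\int_{\zeta_\theta-\theta^\top x}^{\zeta_a-a^\top x}\big[\sigma(z+\theta^\top x)-\sigma(\zeta_\theta)\big]f(z\mid r)\,dz.$$
Recall divides this by the prevalence, which cancels in Eq. (1). The oriented integral is positive unless its limits coincide. The limits differ by $-(x-\bar x)^\top(a-\theta)+o(|a|+|\theta|)$, uniformly in $x$. Dominated convergence gives Eq. (9) with
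$$H=\tfrac12\sigma'(\zeta_0)\,\mathbb E\big[f(\zeta_0\mid r)(x-\bar x)(x-\bar x)^\top\big].$$
Because $r$ is nonconstant, $a^\top x$ is almost surely constant only for $a=0$. This gives both $H\succ0$ and $\mathcal R(a,0)>0$ for $a\ne0$.

**Step 2 (reduction to squared error).** Put $n=\mathcal I/G$ and $\theta=\mu/\sqrt n$. By invariance, $H$ acts as a scalar $\kappa>0$ on zero-sum vectors. Let $\Pi$ project onto the ball of radius $\sqrt B$ in that subspace. Uniformly in $a\in\mathcal A$ and $\mu\in\mathbb S_B$,
$$n\mathcal R(a,\theta)\ge\kappa\,|\Pi(\sqrt n\,a)-\mu|^2-o(1).$$
For $a$ near zero, this follows from Eq. (9), the inequality $|a|^2\le2|a-\theta|^2+2|\theta|^2$, and the bound $4B$ on the squared distance shown. For $a$ away from zero, the left side diverges by compactness. Also $n\mathcal R(0,\theta)\to\kappa B$.

**Step 3 (Gaussian limit).** Let $X_g=n^{-1/2}\sum_{t\in g}r_t(y_t-\sigma(z_t))$. Along any sequence of parameters tending to $\mu$, Lindeberg's theorem gives $X\Rightarrow N(\mu,I)$. The quantities $n^{-1}\sum_{t\in g}\sigma'(z_t)r_t^2$ have mean one and variance $O(1/n)$. Hence the log-likelihood ratio equals $\mu^\top X-|\mu|^2/2+o_P(1)$, uniformly on $\mathbb S_B$.

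Put the uniform prior on $\mathcal M$, and let $\psi$ be the posterior mean in the Gaussian model. It is bounded, continuous and of constant risk, so that risk is $B(1-s_G(\mathcal M))$. The posterior mean given the labels is $\psi(X)+o_P(1)$, so its Bayes risk has the same limit. By Step 2, the limiting share is at most $s_G(\mathcal M)$. By Eq. (9), the rule $\psi(X)/\sqrt n$ attains this value. □

### B.6 Proof of Theorem 3.5 (Ends of the Band)

**The lower end.** Fix $\epsilon$, and take $G\ge G_0$ from Theorem 3.1 with $\eta_0=1$. Along the designs of Proposition 3.4, $\eta\to0$ and $B(\theta)\to|\mu|^2$. Theorem 3.1(b) gives $s_G([\mu])<\frac12$ whenever $|\mu|^2<2\log(G/2)-\epsilon$. Part (c) gives $s_G([\mu])>\frac12$ for an outlier with $|\mu|^2>2\log(G/2)+\epsilon$. Hence $|B_-(G)-2\log(G/2)|\le\epsilon$.

**The upper end for every $G$.** Put $d=G-1$ and project $X$ onto the zero-sum subspace. The rule $BX/(B+d)$ and the limit of Eq. (3) give
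$$\frac B{B+G-1}\le s_G(\mathbb S_B)\le\frac B{B+G-2}.$$
So $G-2\le B_+(G)\le G-1$, and it suffices to study $B=d+x$ with $|x|\le1$.

**The constant $4/3$.** Under the uniform prior on $\mathbb S_B$, the posterior is a von Mises–Fisher law. Thus $s_G(\mathbb S_B)=\mathbb E\rho(\sqrt B|X|)^2$, where $\rho=I_{d/2}/I_{d/2-1}\in[0,1]$ is a ratio of modified Bessel functions. By the Bessel recurrences, $y(u)=\rho(du)$ solves
$$y'/d=1-y^2-(1-1/d)\,y/u.$$
Define $y_0>0$ and $y_1$ by
$$1-y_0^2-y_0/u=0,\qquad y_1=\frac{y_0/u-y_0'}{2y_0+1/u}.$$
On $[1/2,2]$, the function $\tilde y=y_0+y_1/d$ solves the equation up to $O(d^{-2})$. The error $e=y-\tilde y$ is bounded and satisfies
$$e'/d=-\big(y+\tilde y+(1-1/d)/u\big)e+O(d^{-2}).$$
The bracket is bounded below by a positive constant, so $e=O(d^{-2})$ on $[1,2]$.

Let $F(t)=y_0(\sqrt t)^2$. Then $F(\beta(1+\beta))=\beta/(1+\beta)$ for $\beta>0$, which gives
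$$F(2)=\tfrac12,\qquad F'(2)=\tfrac1{12},\qquad F''(2)=-\tfrac5{108}.$$
At $u=\sqrt2$ we have $y_0=1/\sqrt2$ and $y_0'=1/6$, so $2y_0y_1=2/9$.

Put $T=B|X|^2/d^2-2$. The moments of the noncentral $\chi^2$ law give $\mathbb ET=3x/d+O(d^{-2})$ and $\mathbb ET^2=6/d+O(d^{-2})$, while $\mathbb ET^3$ and $\mathbb ET^4$ are $O(d^{-2})$. Expand $F(2+T)$ to third order in $T$ and $2y_0y_1$ to first order. The event $|T|>1$ contributes $O(\mathbb ET^4)$. Uniformly in $|x|\le1$,
$$s_G(\mathbb S_{d+x})=\frac12+\frac1d\Big(\frac x4-\frac5{36}+\frac29\Big)+O(d^{-2})=\frac12+\frac{3x+1}{12d}+O(d^{-2}).$$
The share therefore crosses $\frac12$ at $x=-\frac13+O(1/d)$, that is, at $B_+(G)=G-\frac43+O(1/G)$. □
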